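\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist[enumerate]{leftmargin=2.4em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\tell}{\widetilde\ell}
\newcommand{\wref}{w_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Constant-step SGD can square the mixing time on realizable data,\\ and reversibility only sometimes helps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

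\begin{document}
\maketitle

\begin{abstract}
On realizable IID data, stochastic gradient descent (SGD) on linear predictors has test error $O(1/t)$ for every self-bounding loss, with a constant step size. This paper asks what the same untuned method does when the data comes from a Markov chain with mixing time $\tau$. The worst-case rate is $\Theta(\tau^2/t)$, a factor $\tau$ slower than with a tuned step size. Moreover, three losses which the IID theory treats alike now separate:
(a) the logistic loss has a rate linear in $\tau$ on every chain;
(b) the squared loss has a rate quadratic in $\tau$ in general, but linear in $\tau$ on every reversible chain, with no dependence on dimension or conditioning;
(c) the one-sided squared loss can keep constant test error for $\tau^{2-o(1)}$ steps on a reversible chain, with noiseless labels and any averaging of the iterates.
The proof of (b) tracks a matrix entropy of the error. The proof of (c) builds a hierarchy of random walks which moves the iterate far using only tiny updates.
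\end{abstract}

\section{Introduction}

The methods considered here are unprojected and use a constant step size $\eta$:
\begin{align}
\text{stochastic gradient descent (SGD),}&& w_{i+1}&:=w_i-\eta\,\partial\ell_{i+1}(w_i),\label{eq:sgd}\\
\text{stochastic mirror descent (MD),}&& w_{i+1}&:=\argmin_w\big\{\ip{\eta\,\partial\ell_{i+1}(w_i)}{w}+D_\psi(w,w_i)\big\},\label{eq:md}
\end{align}
where $\ell_i(w):=\ell(y_i,x_i^\T w)$ is the loss on the $i$th example. Their quality is measured by the average risk $\frac1t\sum_{i<t}\cR(w_i)$, where $\cR$ is the expected loss under the stationary distribution of the data.

\citet{telgarsky} proves two guarantees of this kind. For IID data that is nearly realizable, and any \emph{self-bounding} loss, the rate is $1/t$, and the step size depends on nothing but the loss. For Markov data with mixing time $\tau$, the rate is $\sqrt{\tau/t}$, and the step size is of order $1/\sqrt{t\tau}$. The question here lies between the two:
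\begin{center}
\emph{On realizable Markov data, what does it cost to keep the IID step size?}
\end{center}
A user who does not know $\tau$ has good reason to keep it. On realizable data this step size keeps the iterates bounded, and keeps the total online loss $\sum_i\ell_{i+1}(w_i)$ bounded, \emph{for every ordering of the examples}. Since $t$ examples contain about $t/\tau$ independent ones, the natural guess for the risk is $\tau/t$. There are two main findings.

\begin{enumerate}[font=\bfseries]
\item \textbf{The cost is a second factor of $\tau$.}
SGD can follow the data instead of learning from it. The iterate fits each example almost perfectly as it arrives, is carried along by a long run of small updates, and remains wrong on a typical example. This can last for $\tau^2$ steps, and no longer.

\item \textbf{Whether the cost is paid depends on both the loss and the chain.}
Table~\ref{tab} gives the outcome for three self-bounding losses. Reversible chains seem to exclude the behavior above, because their features cannot drift smoothly. For the squared loss this intuition is correct. For its one-sided version it is wrong.
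\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Loss & $\tell(z)$ & All chains & Reversible chains\\
\midrule
logistic & $\ln(1+e^{-z})$ & $O(\tau)$ & $O(\tau)$\\
squared & $z^2/2$ & $\Theta(\tau^2)$ & $O(\tau+\ln t)$\\
one-sided squared & $\max\{z,0\}^2/2$ & $\Theta(\tau^2)$ & $\tau^{2-o(1)}$\\
\bottomrule
\end{tabular}
\caption{The worst-case factor by which dependence multiplies the IID bound for SGD with $\eta=1/2$.}
\label{tab}
\end{table}

The individual results appear in the following order.

\begin{enumerate}[font=\bfseries]
\item \textbf{Theorems~\ref{thm:upper} and~\ref{thm:plane}: the sharp rate on general chains.}
Section~\ref{sec:general} gives a high probability bound of order $(1/\eta+\eta\tau^2)/t$ for MD, and a two-dimensional example which matches it at every step size. For the logistic loss the bound improves to $(1/\eta+\tau)/t$. For noiseless least squares, the lower bounds of \citet{nagaraj}, including the one specific to SGD, are only linear in $\tau$.

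\item \textbf{Theorem~\ref{thm:rev}: reversible chains and two-sided losses.}
Section~\ref{sec:rev} removes the second factor of $\tau$ for every self-bounding regression loss that grows quadratically in both directions. Plain SGD then adapts to the mixing time, whereas the optimal methods of \citet{nagaraj} use $\tau$ to thin or split the data.

\item \textbf{Theorem~\ref{thm:main}: reversible chains and one-sided losses.}
Section~\ref{sec:main} contains the main construction. For every $\gamma>0$, it gives a noiseless problem driven by a reversible chain on which SGD retains constant risk for $\tau^{2-\gamma}$ steps.
\end{enumerate}

Notation comes next, Section~\ref{sec:open} discusses other work and open problems, and the appendices contain complete proofs.

\subsection{Notation}

\paragraph{Loss functions.}
Each loss comes from a convex $\tell:\R\to\R_{\ge0}$, either as a classification loss $\ell(y,\hat y)=\tell(y\hat y)$ with $y=\pm1$, or as a regression loss $\ell(y,\hat y)=\tell(y-\hat y)$. Fix a selection $\tell'$ of subgradients. The loss is \emph{self-bounding} if $\tell'(z)^2\le2\tell(z)$ for all $z$. This is the condition of \citet{telgarsky}, with his constant $\rho$ scaled to $1$, so that his realizable theorem allows any $\eta\le1/2$. All three losses in Table~\ref{tab} are self-bounding.

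\paragraph{Mirror descent.}
The mirror map $\psi$ is differentiable and $1$-strongly convex with respect to a norm $\|\cdot\|$, and $D_\psi$ is its Bregman divergence. Features always satisfy $\|x\|_*\le1$. SGD is the case $\psi=\|\cdot\|_2^2/2$, and norms are Euclidean whenever SGD is discussed.

\paragraph{Markov chains and risks.}
The examples are adapted to a filtration $(\cF_i)_{i\ge0}$. Following \citet{telgarsky}, $(\pi,\tau,\epsilon)$ is an \emph{approximate stationarity witness}, or just a witness, if for every $i$ the law of $(x_{i+\tau},y_{i+\tau})$ given $\cF_i$ is within total variation $\epsilon$ of $\pi$. The risk is $\cR(w):=\E_{(x,y)\sim\pi}\,\ell(y,x^\T w)$.

The data is \emph{driven by a chain} if $(x_i,y_i)$ is a fixed function of the state $s_i$ of a finite irreducible Markov chain with kernel $P$ and an arbitrary initial state. In that case $\pi$ is the stationary law, and a witness means that $P^\tau(s,\cdot)$ is within total variation $\epsilon$ of $\pi$ for every $s$. The chain is \emph{reversible} if $\pi(s)P(s,s')=\pi(s')P(s',s)$. The upper bounds take $\epsilon=1/t$, so their $\tau$ is at most $O(\ln t)$ times the usual mixing time. The lower bounds satisfy this same requirement.

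\paragraph{The comparator $\wref$.}
Realizability enters through the event
\[
E_B:=\Big\{D_\psi(\wref,w_0)+\eta\sum_{i=1}^t\ell_i(\wref)\le B\Big\},
\]
where the reference solution $\wref$ and the number $B>0$ are fixed in advance. If $\wref$ has zero loss, then $E_B$ holds surely with $B=D_\psi(\wref,w_0)$. Theorem~\ref{thm:upper} also supplies a choice of $B$ when $\cR(\wref)$ is only small.

\section{General chains and illustrative examples}
\label{sec:general}

The first result is the benchmark for the rest of the paper.

\begin{theorem}\label{thm:upper}
Suppose $\ell$ is self-bounding, $0<\eta\le1/2$, and the data has witness $(\pi,\tau,1/t)$. Suppose the loss of $\wref$ is at most $C$ almost surely, both on the data and under $\pi$. Then, outside an event of probability $\delta$, the MD iterates satisfy on $E_B$
\[
\frac1t\sum_{i<t}\cR(w_i)\le\frac{8B}{t}\Big(\frac1\eta+\eta\tau^2\Big)+\frac{4(B+C)\,\tau\ln(e/\delta)}{t}.
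\]
If also $|\tell'|\le\min\{1,\tell\}$, then $\eta\tau^2$ may be replaced by $\tau$. Finally, $\Pr[E_B]\ge1-\delta$ for
\[
B=D_\psi(\wref,w_0)+2\eta t\,\cR(\wref)+2\eta\tau C\ln(e/\delta).
\]
\end{theorem}

The proof combines the self-bounding regret inequality with the familiar device of testing $w_i$ on the example that arrives $\tau$ steps later \citep{duchi,agarwal}. The price of the delay is $\|w_{i+\tau-1}-w_i\|^2$, and the factor $\tau^2$ allows for all the intervening updates to point the same way. When $\wref$ has zero loss, the tuned choice $\eta=1/(2\tau)$ gives the rate $\tau/t$, while the IID choice $\eta=1/2$ gives $\tau^2/t$.

\subsection{Illustrative example: the logistic loss}

The logistic loss satisfies $|\tell'|\le\min\{1,\tell\}$. Suppose a unit vector $\bar u$ has margin $y\,x^\T\bar u\ge\gamma$ almost surely, and run SGD from $w_0=0$ with $\eta=1/2$. For $\wref:=\bar u\ln(t)/\gamma$ one can take $C=1/t$, and $E_B$ holds surely with $B=1+\ln(t)^2/\gamma^2$. So for $t\ge2$, with probability $1-\delta$,
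\[
\frac1t\sum_{i<t}\cR(w_i)=O\Big(\frac{\tau\ln(t)^2\ln(e/\delta)}{\gamma^2t}\Big).
\]
No knowledge of $\tau$ is needed, because here the online loss bounds the \emph{length} of each update. In general it bounds only the squared length, and so $\tau$ updates of length $1/\tau$ can cover unit distance at total cost $1/\tau$.

\subsection{Illustrative example: a slowly turning feature}

This cheap motion really occurs. Let $x_i=\pm(\cos\theta_i,\sin\theta_i)$, where the angle $\theta_i$ rises and falls at speed $1/\tau$, in pulses that begin at random times. SGD keeps its error nearly orthogonal to the current feature. The error therefore turns with the feature and hardly shrinks.

\begin{theorem}\label{thm:plane}
Let $\tau\ge2$ be an integer. There are a unit vector $\wref\in\R^2$ and data with $\|x_i\|=1$ and $y_i=x_i^\T\wref$, driven by a chain with witness $(\pi,\tau,0)$, such that the following holds for both the squared and the one-sided squared loss. For every $\eta\in(0,1]$, with probability at least $0.9$, SGD from $w_0=0$ satisfies
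\[
\cR(w)\ge\frac1{2500}\qquad\text{for all }w\in\conv\Big\{w_i:\ i\le\frac{\max\{1/\eta,\ \eta\tau^2\}}{500}\Big\}.
\]
\end{theorem}

Thus the factor $1/\eta+\eta\tau^2$ in Theorem~\ref{thm:upper} is sharp. The covariance of the example has a bounded condition number, so the delay is not caused by poor conditioning. That slowly turning projections nearly preserve length is an old observation (see Section~\ref{sec:open}); the example only makes it compatible with exact mixing.

\section{Reversible chains and two-sided losses}
\label{sec:rev}

The chain of Theorem~\ref{thm:plane} is not reversible, and for the squared loss it could not have been.

\begin{theorem}\label{thm:rev}
Suppose $\ell$ is a self-bounding regression loss with $\tell(z)\ge z^2/(2\kappa)$ for all $z$, where $\kappa\ge1$. Let $t\ge4$ and $0<\eta\le1/2$, and suppose the data is driven by a reversible chain with witness $(\pi,\tau,1/t)$. Then SGD satisfies
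\[
\E\Big[\one[E_B]\cdot\frac1t\sum_{i<t}\cR(w_i)\Big]\le2\cR(\wref)+\frac{200\,\kappa B}{t}\Big(\frac1\eta+\tau+\ln t\Big).
\]
\end{theorem}

For noiseless least squares with $\eta=1/2$, the expected average risk is thus $O(\|\wref-w_0\|^2(\tau+\ln t)/t)$. The bound involves neither the dimension nor any eigenvalue of the covariance.

\subsection{Proof sketch: a matrix entropy}

Let $\Sigma_i(s)$ be the second moment matrix of $w_i-\wref$ given $s_i=s$. The online loss tests $\Sigma_i(s)$ against the feature of the same state $s$, while the risk tests it against the feature of an independent state. The two are close if $\Sigma_i(s)$ varies little with $s$. To show this, consider a regularized version of $\E_{s\sim\pi}\tr(\Sigma_i(s)\ln\Sigma_i(s))$.

\begin{enumerate}[font=\bfseries]
\item \textbf{A step of the chain lowers the potential.}
It averages $\Sigma_i$ over neighboring states. For a reversible chain, the resulting gap in Jensen's inequality is at least the spectral gap times the variance of the (regularized) square root of $\Sigma_i$.

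\item \textbf{A step of SGD barely raises it.}
The update is a contraction applied to the error vector with one scalar appended. Eigenvalue interlacing charges the increase to that scalar alone, and two-sided growth bounds the scalar by the losses of $w_i$ and $\wref$.
\end{enumerate}

The resulting Lemma~\ref{lem:entropy} applies to any method whose $i$th update is parallel to $x_i$.

\section{Reversible chains and one-sided losses}
\label{sec:main}

With the one-sided squared loss, SGD is the relaxation method for linear inequalities \citep{agmon,motzkin}. The loss is smooth and self-bounding, and it fails the hypothesis of Theorem~\ref{thm:rev} only by being flat on one side. That is enough to lose essentially the whole benefit of reversibility.

\begin{theorem}\label{thm:main}
Let $\ell$ be the one-sided squared loss, and fix $\eta\in(0,1]$ and $\gamma\in(0,1)$. For every sufficiently large $\tau$, there are a dimension $d\le\tau^\gamma$, a unit vector $\wref\in\R^d$, and data with $\|x_i\|=1$ and $y_i=x_i^\T\wref$, driven by a reversible chain with witness $(\pi,\tau,\tau^{-2})$, such that with probability at least $1-1/\tau$, SGD from $w_0=0$ satisfies
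\[
\cR(w)\ge10^{-6}\qquad\text{for all }w\in\conv\{w_i:\ i\le\tau^{2-\gamma}\}.
\]
\end{theorem}

By Theorem~\ref{thm:upper}, the exponent cannot exceed $2$. By Theorem~\ref{thm:rev}, SGD with $\eta=1/2$ and the ordinary squared loss, run on \emph{the same data}, brings the expected average risk below any fixed constant in $O(\tau)$ steps. The squared loss dominates the one-sided loss, so this includes the risk in Theorem~\ref{thm:main}.

\subsection{Proof sketch: smoothing one random walk with faster ones}

Each example is a halfspace constraint on the error $w-\wref$, and an update of length $l$ lowers the squared error by $\Theta(l^2)$. The goal is to keep all updates of length about $1/\tau$. Slowly turning features are unavailable: on a reversible chain, a function with constant variance has mean squared increment $\Omega(1/\tau)$. Instead, the construction stores a record of the recent past in the iterate, and uses it to release each jump of the chain gradually.

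\begin{enumerate}[font=\bfseries]
\item \textbf{A vector that chases a walk.}
Let $v$ be a random walk on $\{\pm1\}^L$, and write $[a,v]:=a^\T v/L$. Constrain a bounded vector $a$ by $[a,v]\ge1$. An independent $v$ violates this constraint by a constant, so the risk is constant. A flip of $v$ violates it by only $O(1/L)$.

\item \textbf{Splitting one update into $L$ smaller ones.}
Add to the constraint a term of order $p(v)f/L$, where $p(v)$ is the parity of $v$ and $f$ is a new scalar coordinate. If $f$ agrees with the current parity, this term makes the next flip harmless, and the violation appears only as $f$ crosses to the new parity. To move $f$, attach two faster walks with constraints $[a_+,v_+]\ge1-f$ and $[a_-,v_-]\ge1+f$, and let only the walk indexed by $p(v)$ run. As the running walk forgets its past, its correlation decays in steps of order $1/L$ and pushes $f$ across. This same push rebuilds the correlation of the frozen walk, ready for the next flip. Freezing a walk according to the position of a different walk preserves reversibility.

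\item \textbf{Recursion.}
The flips of the two faster walks are smoothed in the same way, giving a binary tree of depth $J$. Up to logarithms, each level multiplies the mixing time by $L$ and divides the update length by $L$. All other overheads are a fixed power of $L$, paid once. The result is $\tau=L^{J+6+o(1)}$, with no progress for $L^{2J+2-o(1)}$ steps.
\end{enumerate}

The difficulty is that projections act in both directions, so each level pushes back on the level that drives it. Appendix~\ref{app:main} bounds the total length of these pushes at all levels in a single induction.

\section{Further related work and open problems}
\label{sec:open}

\paragraph{Learning from Markov data.}
The $1/t$ rate for smooth realizable IID problems goes back at least to \citet{srebro}. For dependent data, \citet{agarwal} convert regret to risk using stability of the iterates, as in Theorem~\ref{thm:upper}, while \citet{abeles} build the delay into the online learner. The closest work is that of \citet{nagaraj}. For least squares with condition number $\kappa$, they identify $\exp(-t/(\kappa\tau))$ as the minimax decay of the initial error, up to logarithmic factors in the exponent, and attain it by dropping data. They also show that constant-step SGD is suboptimal when the labels are noisy. Theorem~\ref{thm:plane} shows that it is suboptimal with no noise at all. \citet{even} obtains mixing-free rates under interpolation when each individual loss is strongly convex, which excludes linear predictors in dimension above one. \citet{dorfman} adapt to an unknown mixing time at the $1/\sqrt t$ scale by changing the gradient estimator. \citet{sarkar} show that with decaying step sizes and a Polyak--{\L}ojasiewicz condition, the leading stochastic term is linear in $\tau$. \citet{ziemann} show that for empirical risk minimization, under further assumptions, dependence costs only a burn-in period. Is there a step size schedule, chosen without knowledge of $\tau$, that attains $\widetilde O(\tau/t)$ for all self-bounding losses?

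\paragraph{Products of projections.}
Long products of slowly turning projections are a building block in the nonconvergence examples of \citet{kopecka}, and \citet{evron} use them to obtain a quadratic dependence on the period for cyclic task orders. In those works the order is chosen adversarially. For IID orders, \citet{leventhal} analyze the relaxation method through an error bound, an idea reused in the first step of the induction in Appendix~\ref{app:main}. The frozen walks in that appendix are modeled on kinetically constrained chains such as the East model \citep{aldous}.

\paragraph{Fixed dimension.}
Theorem~\ref{thm:main} is asymptotic, and its dimension grows slowly with $\tau$. What is the worst-case exponent for reversible chains in a fixed dimension? In unbounded dimension, is the $o(1)$ in the exponent necessary?

\paragraph{High probability and other geometries.}
Theorem~\ref{thm:rev} is in expectation, and its potential is tied to the Euclidean norm. Does it have a high probability version for general mirror maps?

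\appendix

\section{Technical preliminaries}

\subsection{Losses and the deterministic bound}

If $\ell$ is self-bounding, then for every $\beta>0$ the function $(\tell+\beta)^{1/2}$ is locally Lipschitz, with derivative at most $1/\sqrt2$ in absolute value almost everywhere. Hence $\tell^{1/2}$ is $(1/\sqrt2)$-Lipschitz, and
\begin{equation}\label{eq:sqrt}
\ell(y,x^\T w)\le2\ell(y,x^\T w')+\ip{x}{w-w'}^2\qquad\text{for all }w,w'.
\end{equation}
The deterministic analysis of MD with convex losses \citep[Appendix B.1]{telgarsky} states that $\|w_{j+1}-w_j\|\le\eta\|\partial\ell_{j+1}(w_j)\|_*$ and
\[
D_\psi(\wref,w_i)\le D_\psi(\wref,w_0)+\sum_{j<i}\Big(\eta\,\ell_{j+1}(\wref)-\eta\,\ell_{j+1}(w_j)+\frac{\eta^2}2\|\partial\ell_{j+1}(w_j)\|_*^2\Big).
\]
For a self-bounding loss and $\eta\le1/2$, these give $\|w_{j+1}-w_j\|^2\le2\eta^2\ell_{j+1}(w_j)$ and
\begin{equation}\label{eq:det}
\frac12\|w_i-\wref\|^2+\frac\eta2\sum_{j<i}\ell_{j+1}(w_j)\le D_\psi(\wref,w_0)+\eta\sum_{j<i}\ell_{j+1}(\wref).
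\end{equation}

\subsection{Concentration with a delay}

The next lemma is a multiplicative form of the interleaving argument of \citet{duchi}.

\begin{lemma}\label{lem:conc}
Let $X_0,\dots,X_n\in[0,M]$, where $X_i$ is $\cF_{i+\tau}$-measurable, and let $\bar X_i:=\E[X_i\mid\cF_i]$. Each of the following holds with probability at least $1-\delta$:
\[
\sum_i\bar X_i\le2\sum_iX_i+2\tau M\ln\frac1\delta,\qquad\qquad
\sum_iX_i\le2\sum_i\bar X_i+\tau M\ln\frac1\delta.
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. So $\E[e^{Y_i}\mid\cF_i]\le1$ both for $Y_i:=(\bar X_i/2-X_i)/M$ and for $Y_i:=(X_i-2\bar X_i)/M$. By repeated conditioning, the sum $Z$ of the $Y_i$ over one residue class modulo $\tau$ has $\E e^Z\le1$. Averaging over the $\tau$ classes and using convexity gives $\E\exp(\sum_iY_i/\tau)\le1$. Now apply Markov's inequality.
\end{proof}

\subsection{Partial projections}

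Let $g$ be a nonconstant affine function on a Euclidean space. A \emph{partial projection} onto $\{g\le0\}$ is a move $u\mapsto u-\alpha\nabla g$ with $0\le\alpha\le g(u)_+/\|\nabla g\|^2$. Suppose we look only at an orthogonal block of coordinates on which $g$ depends, and regard the other coordinates as fixed at their values before the move. The move is then still a partial projection, because restricting the gradient can only decrease its norm.

The following is Fej\'er monotonicity \citep{motzkin,bauschke}, with perturbations allowed.

\begin{lemma}\label{lem:fejer}
Consider a finite sequence of moves starting within distance $R$ of a point $u^\dagger$. Some moves, called \emph{kicks}, are arbitrary and have total length at most $R'$. Every other move $k$ is a partial projection, of length $l_k$, onto a halfspace containing the ball of radius $\beta_k\ge0$ about $u^\dagger$. Then the sequence stays within distance $R+R'$ of $u^\dagger$, and $\sum_k2\beta_kl_k\le(R+R')^2$.
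\end{lemma}

\begin{proof}
If a partial projection with outer unit normal $n$ moves $u$ by $l_k>0$, then $\ip{n}{u-u^\dagger}\ge\beta_k+l_k$. So it lowers $\|u-u^\dagger\|^2$ by at least $2\beta_kl_k$. Let $D$ be the current distance to $u^\dagger$ plus the total length of the remaining kicks. Initially $D\le R+R'$. A kick does not increase $D$, and a partial projection lowers $D^2$ by at least $2\beta_kl_k$.
\end{proof}

\section{Analysis for general chains}

\subsection{The upper bound: Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N:=\sum_{j<t}\ell_{j+1}(w_j)$. On $E_B$, \eqref{eq:det} gives $N\le2B/\eta$ and $\|w_i-\wref\|^2\le2B$ for all $i\le t$. By \eqref{eq:sqrt}, every $w$ in this ball has loss at most $M:=2(B+C)$.

For $0\le i\le t-\tau$, let $X_i:=\ell_{i+\tau}(w_i)\one[\|w_i-\wref\|^2\le2B]$. On $E_B$, the witness gives $\cR(w_i)\le\bar X_i+M/t$ for these $i$, and $\cR(w_i)\le M$ for the at most $\tau-1$ remaining indices $i<t$. By Lemma~\ref{lem:conc}, outside an event of probability $\delta$, on $E_B$
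\[
\sum_{i<t}\cR(w_i)\le2\sum_iX_i+2\tau M\ln(e/\delta).
\]
By \eqref{eq:sqrt} and Cauchy--Schwarz,
\[
X_i\le2\ell_{i+\tau}(w_{i+\tau-1})+\|w_{i+\tau-1}-w_i\|^2\le2\ell_{i+\tau}(w_{i+\tau-1})+2\eta^2\tau\sum_{j=i}^{i+\tau-2}\ell_{j+1}(w_j).
\]
Thus $\sum_iX_i\le2(1+\eta^2\tau^2)N\le4B(1/\eta+\eta\tau^2)$, which proves the first claim.

If $|\tell'|\le\min\{1,\tell\}$, then each $\ell_i$ is $1$-Lipschitz and $\|w_{j+1}-w_j\|\le\eta\,\ell_{j+1}(w_j)$. So $X_i\le\ell_{i+\tau}(w_{i+\tau-1})+\eta\sum_{j=i}^{i+\tau-2}\ell_{j+1}(w_j)$, and $\sum_iX_i\le(1+\eta\tau)N\le2B(1/\eta+\tau)$.

For the last claim, apply the second bound of Lemma~\ref{lem:conc} to the variables $\ell_{i+\tau}(\wref)$, whose conditional means are at most $\cR(\wref)+C/t$. Bound the first $\tau-1$ losses by $C$. With probability $1-\delta$, this gives $\sum_{i\le t}\ell_i(\wref)\le2t\cR(\wref)+2\tau C\ln(e/\delta)$.
\end{proof}

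\subsection{The lower bound: Theorem~\ref{thm:plane}}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $(\xi_i)_{i\ge1}$ be IID Bernoulli$(1/\tau)$, let $\xi_i:=0$ for $i\le0$, and let $(\sigma_i)$ be independent uniform signs. The chain $s_i:=(\xi_i,\dots,\xi_{i-\tau+1},\sigma_i)$ is exactly stationary after $\tau$ steps from any state. Define
\[
\theta_i:=\frac1\tau\max_{0\le k<\tau}\ \min\{k,\tau-k\}\,\xi_{i-k},\qquad u_i:=(\cos\theta_i,\sin\theta_i),\qquad x_i:=\sigma_iu_i,\qquad\wref:=(0,1).
\]
Then $\theta_i\in[0,1/2]$ and $\theta_0=\theta_1=0$. Also $|\theta_{i+1}-\theta_i|\le1/\tau$, since $i\mapsto\tau\theta_i$ is a maximum of $1$-Lipschitz tent functions.

Let $e_i:=\wref-w_i$ and $h_i:=\ip{u_i}{e_{i-1}}$. The update is $e_i=e_{i-1}-\eta\chi_ih_iu_i$, where $\chi_i=1$ for the squared loss and $\chi_i=\one[\sigma_ih_i>0]$ for the one-sided loss. Hence $\|e_i\|\le1$ and $|h_{i+1}|\le(1-\eta\chi_i)|h_i|+1/\tau$. Since $\sigma_i$ is independent of $h_i$, we get $\E|h_{i+1}|\le(1-\eta/2)\E|h_i|+1/\tau$. As $h_1=0$, it follows that $\E|h_i|\le2/(\eta\tau)$.

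Let $r_i:=\ip{(-\sin\theta_i,\cos\theta_i)}{e_i}$, so that $r_0=r_1=1$. The update at time $i+1$ is parallel to $u_{i+1}$, and therefore
\[
r_{i+1}=\cos(\theta_{i+1}-\theta_i)\,r_i-\sin(\theta_{i+1}-\theta_i)\ip{u_i}{e_i},\qquad
\E|r_{i+1}-r_i|\le\frac1{2\tau^2}+\frac{\E|h_i|}\tau\le\frac5{2\eta\tau^2}.
\]
By Markov's inequality, with probability at least $0.9$ we have $r_i\ge0.95$ for all $i\le\eta\tau^2/500$. In that case $|\ip{u_i}{e_i}|\le0.32$, and the second coordinate of $e_i$ is at least $0.95\cos\frac12-0.32\sin\frac12\ge\frac12$. For $i\le1/(500\eta)$ the same conclusion follows from $\|w_i\|\le\eta i$. So every $w$ in the stated convex hull has error $e:=\wref-w$ with $\|e\|\ge1/2$.

Under $\pi$, we have $\theta=0$ with probability at least $(1-1/\tau)^\tau\ge1/4$. The interval $[\tau/4,3\tau/4]$ contains at least $\tau/3$ integers, so $\theta\ge1/4$ with probability at least $1-e^{-1/3}\ge1/4$. Unit vectors $u,u'$ at an acute angle $\theta$ satisfy $uu^\T+u'u'^\T\succeq(1-\cos\theta)I$. Using the random sign for the one-sided loss, both losses have
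\[
\cR(w)\ge\frac14\E_\pi\ip ue^2\ge\frac{1-\cos(1/4)}{16}\|e\|^2\ge\frac1{2500}.\qedhere
\]
\end{proof}

\section{Analysis for reversible chains and two-sided losses}

Write $x(s)$ for the feature at state $s$, let $H:=\E_{s\sim\pi}\,x(s)x(s)^\T$, and let $\lambda$ be the largest absolute eigenvalue of $P$ on functions of mean zero.

\subsection{The entropy inequality}

\begin{lemma}\label{lem:entropy}
Let $(s_i)_{i\ge0}$ be a stationary reversible chain with $\lambda<1$, Markov with respect to a given filtration, and let $x_i:=x(s_i)$. Let $e_i\in\R^d$, $\alpha_i\in\R$ and $\chi_i\in\{0,1\}$ be adapted, with $\|e_i\|^2\le M$ and $e_i=\chi_i(e_{i-1}+\alpha_ix_i)$. Fix $\eta\in(0,1]$ and set $\zeta_i:=\sqrt\eta\ip{x_i}{e_{i-1}}+\alpha_i/\sqrt\eta$. Then for all $n\ge1$,
\[
\sum_{i<n}\E\,e_i^\T He_i\le2\sum_{i<n}\E\ip{x_i}{e_i}^2+2M+\frac{4\ln(1+n)}{1-\lambda^2}\Big(M+\sum_{i=1}^n\E\,\chi_i\zeta_i^2\Big).
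\]
\end{lemma}

\begin{proof}
By scaling, assume $M=1$. Let $\beta:=1/n$ and $\Lambda:=\ln(1+n)$. Define $\phi(a):=(a+\beta)\ln(1+a/\beta)-a$ on $[0,1]$, and extend it with slope $\Lambda$ beyond $1$. Then $\phi(0)=0$, and $\phi$ is nondecreasing and $\Lambda$-Lipschitz. Set
\[
\Sigma_i(s):=\E[e_ie_i^\T\mid s_i=s],\qquad S_i(s):=(\Sigma_i(s)+\beta I)^{1/2},\qquad\Phi_i:=\E_{s\sim\pi}\tr\phi(\Sigma_i(s)).
\]
Since $\tr\Sigma_i(s)\le1$, we have $0\le\Phi_i\le\Lambda$. The Markov property and reversibility give
\[
\E[e_ie_i^\T\mid s_{i+1}=s]=\sum_{s'}P(s,s')\Sigma_i(s')=:(P\Sigma_i)(s).
\]
Variances of matrix-valued functions are taken under $\pi$, in the Frobenius norm.

\emph{The step of the chain.} For $a,b\in[0,1]$, the inequality $\ln z\ge2(1-z^{-1/2})$ gives
\[
\phi(a)-\phi(b)-\phi'(b)(a-b)=(a+\beta)\ln\frac{a+\beta}{b+\beta}-a+b\ge\big(\sqrt{a+\beta}-\sqrt{b+\beta}\big)^2.
\]
Let $0\preceq A,A'\preceq I$ have orthonormal eigenpairs $(a_k,u_k)$ and $(b_l,v_l)$. Summing the scalar inequality with weights $\ip{u_k}{v_l}^2$, as in the proof of Klein's inequality \citep{carlen}, yields
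\[
\tr\big[\phi(A)-\phi(A')-\phi'(A')(A-A')\big]\ge\big\|(A+\beta I)^{1/2}-(A'+\beta I)^{1/2}\big\|_F^2.
\]
Take $A=\Sigma_i(s')$ and $A'=(P\Sigma_i)(s)$, and average over $s\sim\pi$ and $s'\sim P(s,\cdot)$. The linear term vanishes. The right side is at least the expected conditional variance of $S_i(s')$ given $s$, which equals $\Var(S_i)-\Var(PS_i)$. Since $P$ is self-adjoint, $\Var(PS_i)\le\lambda^2\Var(S_i)$. Hence
\begin{equation}\label{eq:chainstep}
\E_\pi\tr\phi(P\Sigma_i)\le\Phi_i-(1-\lambda^2)\Var(S_i).
\end{equation}

\emph{The update.} Fix $s$, write $x=x(s)$, and let $W:=[\,I-\eta xx^\T,\ \sqrt\eta\,x\,]\in\R^{d\times(d+1)}$. Then $WW^\T=I-\eta(1-\eta\|x\|^2)xx^\T\preceq I$. On $\{s_{i+1}=s\}$ we have $e_{i+1}=Wz$ with $z:=\chi_{i+1}(e_i,\zeta_{i+1})\in\R^{d+1}$. So $\Sigma_{i+1}(s)=WZW^\T$ for $Z:=\E[zz^\T\mid s_{i+1}=s]$, which we may assume is finite. Since $W$ is a contraction, each ordered eigenvalue of $WZW^\T$ is at most the corresponding one of $Z$, and $\tr\phi(\Sigma_{i+1}(s))\le\tr\phi(Z)$.

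Let $Z_0\preceq(P\Sigma_i)(s)$ be the upper left $d\times d$ block of $Z$. By interlacing, the ordered eigenvalues of $Z$ dominate those of $Z_0$ padded with a zero. The differences sum to the last diagonal entry of $Z$. Since $\phi$ is nondecreasing and $\Lambda$-Lipschitz,
\[
\tr\phi(\Sigma_{i+1}(s))\le\tr\phi\big((P\Sigma_i)(s)\big)+\Lambda\,\E[\chi_{i+1}\zeta_{i+1}^2\mid s_{i+1}=s].
\]
Average over $s$, combine with \eqref{eq:chainstep}, and telescope:
\begin{equation}\label{eq:varsum}
(1-\lambda^2)\sum_{i<n}\Var(S_i)\le\Lambda\Big(1+\sum_{i=1}^n\E\,\chi_i\zeta_i^2\Big).
\end{equation}

\emph{Conclusion.} For independent $s,s'\sim\pi$,
\begin{align*}
\E\,e_i^\T He_i\le\E\|S_i(s)x(s')\|^2&\le2\E\|S_i(s')x(s')\|^2+2\E\|S_i(s)-S_i(s')\|_F^2\\
&\le2\E\ip{x_i}{e_i}^2+2\beta+4\Var(S_i).
\end{align*}
Sum over $i<n$ and apply \eqref{eq:varsum}.
\end{proof}

\subsection{The risk bound: Theorem~\ref{thm:rev}}

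\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Applying the witness to a mean zero eigenfunction, at a point where its modulus is largest, gives $\lambda^\tau\le2/t$. Since $1/(1-e^{-z})\le1+1/z$ and $t\ge4$,
\begin{equation}\label{eq:gap}
\frac{\ln(1+t)}{1-\lambda^2}\le\ln(1+t)\Big(1+\frac\tau{2\ln(t/2)}\Big)\le1.2\,(\ln t+\tau).
\end{equation}
By \eqref{eq:sqrt}, $\cR(w_i)\le2\cR(\wref)+Q_i$, where $Q_i:=(w_i-\wref)^\T H(w_i-\wref)$. On $E_B$ we have $Q_i\le2B$. So the indices $i<\tau$ contribute at most $2B\tau$ to $\sum_iQ_i$, and we may assume $t>\tau$.

Couple $s_\tau$ with some $\tilde s_\tau\sim\pi$ so that they agree with probability at least $1-1/t$. Continue $\tilde s$ as a copy of the chain, equal to $s$ if the coupling succeeded and independent otherwise. Failure of the coupling contributes at most $2B$ to $\E[\one[E_B]\sum_{i<t}Q_i]$.

For $\tau\le i\le t$, let $\chi_i$ indicate that the coupling succeeded and that the right side of \eqref{eq:det} at time $i$ is at most $B$. These indicators are nonincreasing in $i$. So Lemma~\ref{lem:entropy} applies to $\tilde s$ from time $\tau$, with
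\[
e_i:=\chi_i(w_i-\wref),\qquad\alpha_i:=\eta\,\tell'(y_i-x_i^\T w_{i-1}),\qquad M:=2B,\qquad n:=t-\tau.
\]
By \eqref{eq:det} at the last time with $\chi_i=1$, we have $\sum_i\chi_i\ell_i(w_{i-1})\le2B/\eta$ and $\sum_i\chi_i\ell_i(\wref)\le B/\eta$. Let $h_i:=\ip{x_i}{w_{i-1}-\wref}$. This is a difference of two residuals, so $h_i^2\le4\kappa(\ell_i(w_{i-1})+\ell_i(\wref))$. Also $\alpha_i^2\le2\eta^2\ell_i(w_{i-1})$. Therefore $\sum_i\chi_ih_i^2\le12\kappa B/\eta$ and $\sum_i\chi_i\alpha_i^2\le4\eta B$, which give
\[
\sum_{\tau<i\le t}\chi_i\zeta_i^2\le32\kappa B,\qquad
\sum_{\tau\le i<t}\ip{x(\tilde s_i)}{e_i}^2\le2B+\frac{24\kappa B}\eta+8\eta B\le\frac{27\kappa B}\eta.
\]
Combining the lemma with \eqref{eq:gap},
\[
\E\Big[\one[E_B]\sum_{i<t}Q_i\Big]\le2B\tau+6B+\frac{54\kappa B}\eta+164\kappa B(\ln t+\tau)\le200\kappa B\Big(\frac1\eta+\tau+\ln t\Big).\qedhere
\]
\end{proof}

\section{Analysis for reversible chains and one-sided losses}
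\label{app:main}

Fix an integer $J\ge1$ and let $L\to\infty$. Asymptotic notation in this appendix may depend on $J$ and $\eta$, but is uniform over times and outcomes. Let $m:=\lceil\ln^2L\rceil$, and for $0\le j\le J$ set
\[
T_j:=L^3(Lm^6)^{J-j},\qquad\rho_j:=(m^3/L)^j,\qquad r_j:=m^2\rho_j/L,\qquad t:=\lfloor r_J^{-2}\rfloor.
\]
Level $j$ will have time scale $T_j$ and length scale $\rho_j$, and will move by $O(r_j)$ in time $T_j$.

\subsection{The construction}

\paragraph{The walks.}
Call the points of $\{\pm1\}^L$ \emph{corners}, and let $p(v):=\prod_kv_k$. Two corners are \emph{adjacent} if they differ in one coordinate. Form a graph by joining each adjacent pair with a path of $2m+1$ edges. Each point $q$ of this graph has a unique nearest corner $c(q)$, which is within distance $m$. Let $V(q):=\{q\}$ if $q$ is a corner, and otherwise let $V(q)$ consist of the two ends of the path through $q$.

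\emph{Nodes} are sign strings $\nu$ of length, or depth, $|\nu|\le J$. The empty string is the root. A node with $|\nu|<J$ is \emph{internal} and has children $\nu{+}$ and $\nu{-}$. Each node has a walker $q_\nu$ on the graph. The root is always \emph{open}, and the child $\nu\sigma$ is open exactly when $p(c(q_\nu))=\sigma$. At each time, independently of the past, at most one node \emph{rings}, node $\nu$ doing so with probability $1/T_{|\nu|}$. If that node is open, its walker takes one simple random walk step. All walkers start at the corner $\one=(1,\dots,1)$.

\paragraph{The constraints.}
Write $[a,v]:=a^\T v/L$. A vector $u$ consists of a scalar $b$, a vector $a_\nu\in\R^L$ for each node, and a scalar $f_\nu$ for each internal node. Put $f_\nu:=0$ at the leaves. The dimension is $d=O(L)$. We use the Euclidean structure
\[
\|u\|^2:=10^4b^2+\sum_\nu\rho_{|\nu|}^2[a_\nu,a_\nu]+\sum_{\nu\text{ internal}}\rho_{|\nu|+1}^2f_\nu^2,
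\]
which is the standard one after rescaling coordinates. All gradients refer to it. The coordinate $b$ will stay near $1$; it serves to make the constraints homogeneous.

A \emph{constraint} is a linear function $g$, satisfied when $g\le0$. The node $\nu=\mu\sigma$ has \emph{box constraints} $\pm(a_\nu)_k-5b$ for $k\le L$, and for each corner $v$ a \emph{main constraint}
\[
g_{\nu,v}(u):=b-[a_\nu,v]-\sigma f_\mu+\frac{12}Lp(v)f_\nu.
\]
The root has the same constraints, without the term $\sigma f_\mu$. The depth of a constraint is that of its node. At depth $j$,
\begin{equation}\label{eq:gradnorm}
1\le\rho_j\|\nabla g\|\le2\quad\text{(main)},\qquad\qquad\sqrt L\le\rho_j\|\nabla g\|\le2\sqrt L\quad\text{(box)}.
\end{equation}
The constraints \emph{present} at time $i$ are all the box constraints, and the $g_{\nu,v}$ with $v\in V(q_\nu(i))$. Let $K_i$ be the cone they define.

\paragraph{The data.}
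There is one \emph{index} for each box constraint. There are two indices $(\nu,\pm)$ for each node, which select the present main constraint of $\nu$ whose corner has that parity, or the only one if $q_\nu$ is a corner. At time $i$, after the walkers move, an index is drawn independently. With probability $1/2$ it is uniform on the two main indices of the root, and otherwise it is uniform on all $O(L)$ indices. The state $s_i$ consists of the walkers and the index.

Let $n_i:=\nabla g/\|\nabla g\|$ for the selected constraint $g$. Define $u_0\in K_0$ by
\[
b=1,\qquad a_{\rm root}=4\cdot\one,\qquad(a_{\nu+},\,a_{\nu-},\,f_\nu)=(0,\ 4\cdot\one,\ 2)\quad\text{for internal }\nu.
\]
Set $\wref:=-u_0/\|u_0\|$, $x_i:=-n_i$ and $y_i:=x_i^\T\wref$. For SGD from $w_0=0$, the rescaled error $u_i:=\|u_0\|(w_i-\wref)$ then follows the partial projections
\begin{equation}\label{eq:dyn}
u_i=u_{i-1}-\eta\ip{n_i}{u_{i-1}}_+\,n_i.
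\end{equation}

\subsection{Probabilistic estimates}

\begin{lemma}\label{lem:mix}
The chain $(s_i)$ is reversible, and for large $L$ it has witness $(\pi,\tau,e^{-L})$ for every $\tau\ge L^3T_0$.
\end{lemma}

\begin{proof}
The index is drawn afresh at each step, so it suffices to treat the walkers. Let $\pi$ be the product of their degree-proportional laws. Whether $\nu$ is open does not depend on $q_\nu$, so the move of each node is reversible for $\pi$.

Consider first a single walk and a function $F$ on the graph. Let $\mathcal D(F)$ be the mean squared increment of $F$ over a uniform edge. Cauchy--Schwarz along the paths bounds both $\E(F(q)-F(c(q)))^2$ and the mean squared difference of $F$ between adjacent corners by $O(m^2)\mathcal D(F)$. The corner $c(q)$ is uniform, so the Efron--Stein inequality on the cube gives $\Var F=O(Lm^2)\mathcal D(F)$.

Now let $F$ depend on all walkers, and let $\E_\nu$ and $\Var_\nu$ act on $q_\nu$ alone. Let $\mu$ be the parent of $\nu$, and let $F'$ be $F$ evaluated with an independent copy $q'_\mu$ in place of $q_\mu$. Then $\Var_\nu F\le2\Var_\nu F'+2\E_\nu(F-F')^2$. The event that $q'_\mu$ opens $\nu$ has probability $1/2$ and is independent of the left side. Multiplying by its indicator and taking expectations,
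\[
\E\Var_\nu F\le4\,\E\big[\one[\nu\text{ open}]\Var_\nu F\big]+8\,\E\Var_\mu F.
\]
Iterating up to the root and using Efron--Stein again gives $\Var F=O(1)\sum_\nu\E[\one[\nu\text{ open}]\Var_\nu F]$. Every node rings with probability at least $1/T_0$, so the spectral gap is $\Omega(1/(Lm^2T_0))$. In particular the chain is irreducible.

The walkers all stay put with probability at least $1/2$, so the eigenvalues are nonnegative. The total variation distance after $\tau$ steps is then at most $e^{-\tau\cdot\mathrm{gap}}/\min_s\pi(s)$ \citep[Chapter 12]{levin}. For $\tau\ge L^3T_0$, this is $\exp(O(L)-\Omega(L^2/m^2))\le e^{-L}$.
\end{proof}

Call step $i$ \emph{greedy} if the selected constraint maximizes $g(u_{i-1})/\|\nabla g\|$ among those present at time $i$.

\begin{lemma}\label{lem:good}
With probability $1-L^{-\omega(1)}$, the following hold up to time $t$.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3.2em]
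\item In any interval of at most $T_j$ steps, each node of depth at most $j$ rings at most $m$ times.
\item For $j<J$, in any interval of $T_j/m$ steps, each node of depth $j+1$ rings at least $Lm^4$ times.
\item Any interval of $T_J$ steps contains at least $L^{3/2}$ greedy steps.
\item If $\|a_\nu(i)\|_\infty\le6$ and the walker $q_\nu$ makes at least $Lm^4$ moves during $(i,i']$, then $|[a_\nu(i),v]|\le1/m$ for all $v\in V(q_\nu(i'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $t$ is polynomial in $L$, it suffices to bound the failure probability for one node and one starting time. In (G1) the count is binomial with mean at most $1$, so it exceeds $m$ with probability at most $1/m!$. In (G2) it is binomial with mean $Lm^5$. In (G3) each step is greedy with conditional probability $\Omega(1/L)$, so the count dominates a binomial with mean $\Omega(L^2)$. Chernoff bounds handle these two cases.

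For (G4), condition on the history up to time $i$, and let $a:=a_\nu(i)$. Indexed by its own moves, the future of $q_\nu$ is a simple random walk. Let $v_0$ be the first corner it visits, and $v_{k+1}$ the next corner different from $v_k$. By symmetry, $(v_k)$ is a simple random walk on the cube. From any position, the expected number of moves until the next term of this sequence is at most $(2m+1)^2$. So each block of $18m^2$ moves produces a new term with conditional probability at least $1/2$. Except with probability $e^{-\Omega(L)}$, the walk has therefore reached $v_{Lm}$ within $Lm^4$ moves.

Fix $N\in[Lm,t]$. The martingale $k\mapsto(1-2/L)^{N-k}[a,v_k]$ starts within $6e^{-2m}$ of zero. Its $k$th increment is at most $(24/L)(1-2/L)^{N-k}$ in absolute value, and the squares of these bounds sum to $O(1/L)$. By Azuma's inequality, $|[a,v_N]|\le1/(2m)$ except with probability $e^{-\Omega(L/m^2)}$. Take a union bound over $N$. Finally, each corner in $V(q_\nu(i'))$ is equal or adjacent to the last corner visited, which changes $[a,\cdot]$ by at most $12/L$.
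\end{proof}

\subsection{Deterministic analysis of the iterates}

Call $u$ \emph{tame} if $|b-1|\le1/50$, and $\|a_\nu\|_\infty\le6$ and $|f_\nu|\le6$ for all $\nu$. Tame vectors form a convex set. If $u$ is tame and $v,v'$ are adjacent, then
\begin{equation}\label{eq:adjacent}
g_{\nu,v'}(u)\le g_{\nu,v}(u)+\frac{12-24\,p(v)f_\nu}{L}.
\end{equation}
The last term is always at most $156/L$, and it is nonpositive when $p(v)f_\nu\ge1/2$.

The next lemma shows that a small displacement creates slack in many constraints at once.

\begin{lemma}\label{lem:repair}
Fix positions of the walkers, a tame $u$, a depth $j\le J$, and $0\le r\le\rho_j$. There is a $u^\dagger$ with $\|u^\dagger-u\|=O(r)$ such that
\[
g(u^\dagger)\le g(u)_+-r/\rho_k
\]
for every constraint $g$ of depth $k\le j$ which is either a box constraint, or some $g_{\nu,v}$ with $v$ equal or adjacent to $c(q_\nu)$. It differs from $u$ only in the $a_\nu$ with $|\nu|\le j$ and the $f_\nu$ with $|\nu|<j$.
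\end{lemma}

\begin{proof}
Let $\theta_k:=r/\rho_k$, which is at most $1$ for $k\le j$. For $|\nu|=k$, set $a_\nu^\dagger:=(1-\theta_k)a_\nu+3\theta_kc(q_\nu)$ if $k\le j$, and $f_\nu^\dagger:=(1-\theta_{k+1})f_\nu$ if $k<j$. Each of these $O(1)$ blocks moves by at most $9r$. A box constraint has $g(u^\dagger)\le(1-\theta_k)g(u)+\theta_k(3-5b)$, which suffices. A main constraint has
\[
g_{\nu,v}(u^\dagger)=(1-\theta_k)g_{\nu,v}(u)+\theta_k\big(b-3[c(q_\nu),v]\big)+\frac{12}Lp(v)\big(f_\nu^\dagger-(1-\theta_k)f_\nu\big).
\]
The middle term is at most $-1.9\,\theta_k$. Since $\theta_{k+1}=\theta_kL/m^3$, the last term is at most $72\theta_k/m^3$.
\end{proof}

\begin{lemma}\label{lem:invariant}
Suppose (G1)--(G4) hold and $L$ is large. Then for every $i\le t$:
\begin{enumerate}[label=\textup{(I\arabic*)},leftmargin=3.2em]
\item $\dist(u_i,K_i)\le r_J$, and if $i\ge1$ then also $\dist(u_{i-1},K_i)\le r_J$;
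\item $|b(i)-1|\le1/100$;
\item if $\nu$ is internal and $q_\nu(i)$ is a corner $v$, then $p(v)f_\nu(i)\ge2/3$.
\end{enumerate}
In particular, every $u_i$ with $i\le t$ is tame.
\end{lemma}

\begin{proof}
We first record what (I1) and (I2) at a time $k$ imply. Let $\bar u_k$ be the projection of $u_k$ onto $K_k$. A displacement of length $2r_J$ changes each scalar coordinate, and the value of each constraint, by $O(\sqrt L\,r_J/\rho_J)=o(1)$. At $\bar u_k$ the box constraints give $\|a_\nu\|_\infty\le5b$. The main constraints of the two children then give $|f_\nu|\le4b+O(1/L)$, by induction from the leaves. So all points within $2r_J$ of $\bar u_k$ are tame, and $g(u_k)\le o(1)$ for every constraint present at time $k$.

The three claims hold at time $0$. Assume them at all times before $i\ge1$.

\medskip\noindent\textbf{Step 1: proof of (I1).}
We follow the distance from the iterate to the current cone through the times $k\le i$.

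A move of a walker adds a constraint only when the walker leaves a corner $v$. The new constraint is $g_{\nu,v'}$ for some $v'$ adjacent to $v$. If $\nu$ is internal, then (I3) at time $k-1$ gives $p(v)f_\nu\ge1/2$ at $\bar u_{k-1}$. By \eqref{eq:adjacent}, $\bar u_{k-1}\in K_k$, so the distance does not increase. If $\nu$ is a leaf, then $g_{\nu,v'}(\bar u_{k-1})\le12/L$. Lemma~\ref{lem:repair} with $j=J$ and $r=12\rho_J/L$ shows that the distance increases by $O(\rho_J/L)$.

An update \eqref{eq:dyn} does not increase the distance. Consider a greedy step $k<i$, and let $\epsilon:=\ip{n_k}{u_{k-1}}_+\le r_J$. By \eqref{eq:gradnorm}, each present constraint of depth $j$ has $g(u_{k-1})\le2\sqrt L\,\epsilon/\rho_j$. Lemma~\ref{lem:repair}, at depth $J$ with $r=2\sqrt L\,\epsilon$, gives $\dist(u_{k-1},K_k)=O(\sqrt L\,\epsilon)$. The update lowers the squared distance by at least $\eta\epsilon^2$, so it multiplies the distance by at most $1-\Omega(1/L)$.

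Cut time into consecutive intervals of $T_J$ steps. In each, the increases sum to $O(m\rho_J/L)$ by (G1). In each completed one, the contraction factors multiply to at most $1/2$ by (G3). The distance starts at zero, so it is always $O(m\rho_J/L)$, which is at most $r_J$ for large $L$.

\medskip\noindent\textbf{Step 2: proof of (I2).}
By (I1), $u_i$ is within $2r_J$ of $\bar u_{i-1}$, so it is tame. Also by (I1), update $k\le i$ lowers $\|u\|^2$ by $\eta(2-\eta)\ip{n_k}{u_{k-1}}_+^2\le r_J^2$. As $i\le r_J^{-2}$, this gives $0\le\|u_0\|^2-\|u_i\|^2\le1$. For a tame vector, the coordinates other than $b$ contribute at most $37$ to $\|u\|^2$. Thus $10^4|b(i)^2-1|\le38$, which implies (I2).

\medskip\noindent\textbf{Step 3: the upper levels push only a little.}
We claim the following for every $j\le J$ and every interval $(i_0,i_1]\subseteq(0,i]$ of at most $T_j$ steps:
\begin{quote}
The coordinate $b$ stays within $O(r_j)$ of $b(i_0)$. Among constraints of depth at most $j$, the updates on main constraints have total length $O(r_j)$, and those on box constraints have total length $O(\sqrt L\,r_j)$.
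\end{quote}
The proof is carried out first for $j=J$, and then for $j<J$. The \emph{upper block} consists of $b$, the $a_\nu$ with $|\nu|\le j$, and the $f_\nu$ with $|\nu|<j$. Let $u^\dagger$ be given by Lemma~\ref{lem:repair} for $\bar u:=\bar u_{i_0}$, the walkers at time $i_0$, and $r=r_j$. Then $\|u_{i_0}-u^\dagger\|=O(r_j)$. We will apply Lemma~\ref{lem:fejer} in the upper block.

\emph{Kicks.} These are the updates of depth greater than $j$, and there are none when $j=J$. For $j<J$, such an update changes only $b$ within the upper block. By \eqref{eq:gradnorm}, its length in the block is at most $\rho_1$ times its full length. By the case $j=J$, the kicks therefore have total length at most
\[
\rho_1\cdot\frac{T_j}{T_J}\cdot O(\sqrt L\,r_J)=O\Big(\frac{m^{3+9(J-j)}}{\sqrt L}\Big)\,r_j\le r_j.
\]

\emph{The other updates.} We show, by induction along the interval, that every present constraint of depth $k\le j$ is at most $-r_j/(2\rho_k)$ at $u^\dagger$, when the coordinates outside the block take their current values. Let $c_\nu:=c(q_\nu(i_0))$. By (G1), a walker of depth at most $j$ stays within distance $2m$ of $c_\nu$. So the only corner it can visit is $c_\nu$, and its main constraints involve only $c_\nu$ and adjacent corners. Hence Lemma~\ref{lem:repair} covers all the constraints in question. There are three cases.
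\begin{itemize}
\item A box constraint, or a main constraint of depth below $j$ that was present at time $i_0$, is satisfied by $\bar u$ and depends only on the block. The lemma gives the bound.
\item A new main constraint of depth below $j$ appears when some $q_\nu$ leaves $c_\nu$. Just before this, $p(c_\nu)f_\nu\ge2/3$ by (I3). Lemma~\ref{lem:fejer}, applied to the part of the interval already covered, shows that the block is then within $O(r_j)$ of $\bar u$. So at $\bar u$ we have $p(c_\nu)f_\nu\ge2/3-O(r_j/\rho_j)\ge1/2$. By \eqref{eq:adjacent}, $\bar u$ satisfies the new constraint, and the argument of the first case applies.
\item A main constraint of depth $j$ has $g(\bar u)\le156/L$ by \eqref{eq:adjacent}. Giving the outside coordinate $f_\nu$ its current value adds at most $144/L$. The lemma subtracts $r_j/\rho_j=m^2/L$, which suffices for large $L$.
\end{itemize}
By \eqref{eq:gradnorm}, the halfspaces of main constraints thus contain a ball of radius $r_j/4$ about $u^\dagger$, and those of box constraints contain one of radius $r_j/(4\sqrt L)$. Also by \eqref{eq:gradnorm}, the full length of each such update is at most twice its length in the block. Lemma~\ref{lem:fejer}, with $R+R'=O(r_j)$, now gives all parts of the claim.

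\medskip\noindent\textbf{Step 4: proof of (I3).}
Let $\nu$ have depth $j<J$, and suppose $q_\nu(i)$ is a corner, of parity $\sigma$. Let $i_0:=\max\{0,i-T_j\}$. By (G1), this corner is the nearest one to $q_\nu$ throughout $[i_0,i]$. So during this interval the child $\nu\sigma$ is open, and the other child is frozen, with a fixed nearest corner $c'$.

Consider the block $U:=(a,a',f)$, where $a$ and $a'$ belong to the open and frozen children, and $f:=f_\nu$. Measure it with the norm $|U|^2:=[a,a]+[a',a']+f^2$, which is the original norm divided by $\rho_{j+1}$. The block is changed only by the constraints of the two children and by the main constraints of $\nu$. Treat the latter updates as kicks. By Step 3 their total length is $O(r_j/\rho_{j+1})=O(1/m)$, and $b$ varies by $o(1)$. Up to errors $o(1)$, the main constraints of the children therefore read
\[
b(i_0)-[a,v]-\sigma f\quad\text{with }v\in V(q_{\nu\sigma}),\qquad\qquad b(i_0)-[a',c']+\sigma f.
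\]
The point $U^\dagger:=(0,4c',2\sigma)$ makes every constraint of the children, including the box constraints, at most $-1/2$ throughout the interval.

If $i_0=0$, then the corner is $\one$, $\sigma=+1$, $c'=\one$, and $U(0)=U^\dagger$. Lemma~\ref{lem:fejer} gives $|U(i)-U^\dagger|=o(1)$, which proves (I3). So assume $i-i_0=T_j$. We use the following observation twice.
\begin{quote}
$(*)$ Suppose that on a subinterval starting at time $k$, apart from updates of total length $o(1)$, every constraint of the children that is used has value at most $o(1)$ at $U(k)$. Then $U$ stays within $o(1)$ of $U(k)$ on that subinterval.
\end{quote}
Indeed, for a suitable $\theta=o(1)$, the point $(1-\theta)U(k)+\theta U^\dagger$ satisfies those constraints exactly. Apply Lemma~\ref{lem:fejer} to that point, counting the exceptional updates as further kicks.

Now apply Lemma~\ref{lem:fejer} to $U^\dagger$ itself. The main constraints of the children have gradients of norm $\sqrt2$ in the block, so their halfspaces contain a ball of radius $1/3$ about $U^\dagger$. The updates on them thus have total length $O(1)$. Split $(i_0,i]$ into $m$ equal parts. On some part $(k,k']$, these updates have total length $O(1/m)$. The box constraints are at most $o(1)$ at $U(k)$, so $(*)$ gives $|U(k')-U(k)|=o(1)$.

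By (G2), the open child makes at least $Lm^4$ moves during $(k,k']$. By (G4) and $|U(k')-U(k)|=o(1)$,
\begin{equation}\label{eq:forgot}
|[a(k'),v]|=o(1)\qquad\text{for every }v\in V(q_{\nu\sigma}(k''))\text{ and }k'\le k''\le i.
\end{equation}
The constraints present at time $k'$ are at most $o(1)$ at $u_{k'}$. With \eqref{eq:forgot}, this gives $\sigma f(k')\ge b(i_0)-o(1)$. Using \eqref{eq:forgot} again, every main constraint of the open child during $(k',i]$ is at most $o(1)$ at $U(k')$. The same holds for the box constraints and the main constraints of the frozen child, which were already present at time $k'$. So $(*)$ applies on $(k',i]$, and
\[
\sigma f(i)\ge\sigma f(k')-o(1)\ge0.99-o(1)\ge2/3.\qedhere
\]
\end{proof}

\subsection{The lower bound: Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $J$ with $10/(J+6)<\gamma$. Given $\tau$, let $L$ be the largest integer with $L^3T_0\le\tau$. Then
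\[
\tau=L^{J+6+o(1)},\qquad t=L^{2J+2-o(1)},\qquad d=O(L).
\]
Since $(2J+2)/(J+6)=2-10/(J+6)$, for large $\tau$ we have $t\ge\tau^{2-\gamma}$ and $d\le\tau^\gamma$. Also $e^{-L}\le\tau^{-2}$, so Lemma~\ref{lem:mix} provides reversibility and the witness. By Lemmas~\ref{lem:good} and~\ref{lem:invariant}, with probability at least $1-1/\tau$, all of $u_0,\dots,u_t$ are tame, and hence so are their convex combinations.

It remains to bound $\cR(w)$ when $u:=\|u_0\|(w-\wref)$ is tame. Under $\pi$, a main constraint of the root is selected with probability at least $1/2$. Given this, its corner $v$ is uniform by symmetry, so $[a_{\rm root},v]\le0$ with probability at least $1/2$. In that case $g_{{\rm root},v}(u)\ge0.98-72/L\ge0.9$, and by \eqref{eq:gradnorm} the residual $y-x^\T w$ is at least $0.45/\|u_0\|$. Since $\|u_0\|^2\le10^4+17$,
\[
\cR(w)\ge\frac14\cdot\frac12\cdot\frac{0.45^2}{10^4+17}\ge10^{-6}.\qedhere
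\]
\end{proof}

\end{document}
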